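\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\del}{\Delta_n}
\newcommand{\eps}{\epsilon}
\newcommand{\lec}{\lesssim}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{Theorem}{Theorem}[section]
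\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{High-frequency detection of jumps\\ in parabolic stochastic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when jumps in the noise of a stochastic heat equation can be detected from measurements at finitely many spatial points over a fixed period. For the nonlinear equation on the line, driven by Gaussian space-time white noise and a jump noise with L\'evy measure $\nu$, the laws of the measurements with and without jumps are equivalent if
\[ \int_{|z|<1/2}|z|^{2/3}\,\bigl|\log|z|\bigr|^{-1/3}\,\nu(\dd z)<\infty, \]
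and singular otherwise. In particular, there is no consistent test for compound Poisson noise, even from continuous records. We prove an exact dichotomy of this kind for every compact Lebesgue null set of sensors, and also for linear equations with spatially colored noise in every dimension. Above the threshold, we estimate the Blumenthal--Getoor index $\beta$ under stochastic volatility and show that the optimal rate of convergence has exponent $(3\beta-2)/8$.
\end{abstract}

\section{Introduction}

Random forcing comes in two basic forms. It may consist of many small contributions that add up to a Gaussian noise, or of separate shocks that make up a jump noise. The two lead to very different predictions for extreme events, and one would like the data to decide between them.

For asset prices, this problem is well understood. The jumps of a semimartingale can be read off its path. High-frequency data therefore allow one to test for their presence \cite{AJ09a} and to estimate their degree of activity, the \emph{Blumenthal--Getoor index} \cite{AJ09b}.

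The same question arises for systems that are extended in space. In Walsh's model of a neuron \cite{Walsh81}, for example, the input consists of impulses, and Gaussian noise enters as an approximation. An equation that contains both kinds of forcing is
\begin{equation}\label{SHE}
\partial_tY=\frac\kappa2\Delta Y-\lambda Y+b(Y)+\sigma(Y)\dot W+\theta(Y)\dot L,
\end{equation}
where $\dot W$ is a Gaussian noise and $\dot L$ is a pure-jump L\'evy white noise. Here the jumps cannot be read off the data. Almost surely, none of them hits a given sensor, and the signal that a jump sends to the sensor is an infinitely differentiable function of time.

\subsection{Objective and related literature}

We consider the observation scheme of Chong \cite{Chong}: a single path of $Y$ is recorded at finitely many sites, at high frequency, during a fixed interval $[0,T]$. For equations without jumps, \cite{Chong} constructs estimators and confidence bounds for a stochastic volatility field. Related results can be found in \cite{BT,Chong2,CH,HT}. The introduction of \cite{Chong} proposes the detection of jumps and the estimation of their density as further problems. Our aim is to determine when jumps can be detected, and how well their activity can be estimated.

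Two groups of results come closest. The first concerns sample paths. By \cite{CDH}, if the heat equation is driven by $\beta$-stable noise, then $t\mapsto Y(t,x)$ is continuous for $\beta<1$ and locally unbounded for $\beta\geq1$. Very active jumps are therefore conspicuous, but nothing follows about jumps that leave the path continuous.

The second concerns processes with a time parameter only. For L\'evy processes and semimartingales with a Brownian part, the index $\beta$ can be estimated from $n$ observations at a rate of about $n^{-\beta/4}$, for every $\beta>0$; see \cite{AJ12,Bull,Mies,Reiss}. Mies and Podolskij \cite{MP} estimate the parameters of a sum of independent linear fractional stable motions, which may include fractional Brownian motions, and prove a singularity result for such sums. Our observations are not of that form, but inserting the self-similarity exponents $\frac14$ and $\frac{3}{2\beta}-\frac12$ formally into their rate gives the exponent that we find. For the sum of a Brownian motion and a fractional Brownian motion, an equivalence threshold was found in \cite{Cheridito}. We know of no earlier equivalence criterion, and no lower bound for estimating the activity, for the jumps in \eqref{SHE} under pointwise observation.

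\subsection{Results and methodology}

Our main result is Theorem~\ref{main}. The laws of the data with and without jumps are either equivalent or singular, and an explicit integral of the L\'evy measure decides which case occurs. For space-time white noise and finitely many sensors, the critical index is $\frac23$. Below it, there is no consistent test for jumps, although the solution has infinitely many singularities. Between $\frac23$ and $1$, jumps can be detected, although the observed paths are continuous. Theorem~\ref{test} gives a test that works throughout the singular regime and allows for stochastic volatility. Theorems~\ref{upper} and \ref{lower} identify the optimal exponent for estimating the index.

A short calculation explains the threshold. In dimension one, a jump of size $z$ at distance $\rho$ from a sensor produces a bump of height $|z|/\rho$ and duration $\rho^2$. The largest Gaussian fluctuation over the $\rho^{-2}$ windows of this length has size $\sqrt{\rho\log(1/\rho)}$. The bump stands out if $\rho\lec|z|^{2/3}|\log|z||^{-1/3}$, and the integral in the abstract counts these jumps.

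The difficult part is to show that no procedure can exploit the remaining jumps. There are infinitely many of them, at all scales, and in \eqref{SHE} each of them also changes the volatility. We proceed in two stages.

First, we replace a single jump by a shift of $\dot W$ that is confined to a short time window and produces \emph{exactly} the same data. For the linear equation, it suffices to cut off the heat kernel, a familiar device in the control of parabolic equations. For the nonlinear equation, we cut off the response to each secondary source that the jump creates, at a scale that depends on the position of that source. This is a coupling by change of measure, in the spirit of \cite{ATW,Hairer}.

Second, we switch on the jumps gradually. Likelihood ratios that belong to disjoint windows are orthogonal, and this pays for the exponential cost of the shifts. The use of truncated second moments at this point is borrowed from the detection of sparse mixtures \cite{DJ,Ingster}.

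Section~\ref{model} states the results, Section~\ref{overview} gives the main steps of the proofs, and the appendices supply the details. We write $A\lec B$ if $A\leq CB$ for a constant $C$ that does not depend on the variable quantities, and $A\asymp B$ if $A\lec B\lec A$.

\section{Model and main results}\label{model}

Fix $T,\kappa>0$, $\lambda\geq0$, and $\alpha\in(0,2)\cap(0,d]$. Points of $\D=[0,T]\times\R^d$ are written as $a=(t,x)$ or $\xi=(s,y)$, and $|a|_*=|t|^{1/2}\vee|x|$ is the parabolic norm. The heat kernel is
\[ G(t,x)=(2\pi\kappa t)^{-d/2}\ee^{-|x|^2/(2\kappa t)-\lambda t}\one_{t>0}. \]
On a filtered probability space $(\Omega,\cF,(\cF_t),\PP)$, let $W$ be a cylindrical Brownian motion on the Hilbert space $\cH$ with norm
\[ \|f\|_\cH^2=\int_{\R^d}|\hat f(k)|^2|k|^{\alpha-d}\,\dd k,\qquad \hat f(k)=\int_{\R^d}\ee^{-2\pi\ii k\cdot x}f(x)\,\dd x. \]
As in \cite{Chong}, $\dot W$ is a space-time white noise if $d=\alpha=1$, and has a spatial covariance proportional to $|x|^{-\alpha}$ otherwise.

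Let $\mu$ be an $(\cF_t)$-Poisson random measure on $\X=(0,T)\times\R^d\times(\R\setminus\{0\})$ with intensity $m=\dd s\,\dd y\,\nu(\dd z)$, and put $\tilde\mu=\mu-m$. We always assume that
\[ \int|z|^p\,\nu(\dd z)<\infty\qquad\text{for some }p\in[1,2]\text{ with }p<1+2/d. \]
The jump noise is $L(\dd\xi)=\int z\,\mu(\dd\xi,\dd z)$ if $\int|z|\,\nu(\dd z)<\infty$, and $L(\dd\xi)=\int z\,\tilde\mu(\dd\xi,\dd z)$ otherwise. We study random fields of the form
\begin{equation}\label{Y}
Y(a)=Y_0(a)+\int_\D G(a-\xi)\bigl[b(\xi)\,\dd\xi+\sigma(\xi)\,W(\dd\xi)+\theta(\xi)\,L(\dd\xi)\bigr].
\end{equation}
Here $b$, $\sigma$, and $\theta$ are bounded predictable fields, and $Y_0(t,\cdot)=G(t,\cdot)*y_0$ for a bounded Lipschitz function $y_0$. If the coefficients are bounded Lipschitz functions of $Y(\xi)$, then \eqref{Y} is the mild form of \eqref{SHE}. In the cases considered below, Picard iteration gives a unique solution; see \cite{SLB,Walsh86}.

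The sensors form a nonempty compact set $K\subset\R^d$ of Lebesgue measure zero, the main example being $K=\{x_1,\ldots,x_N\}$. We put
\[ \rho(y)=\operatorname{dist}(y,K),\qquad V(r)=\operatorname{Leb}\{y\colon\rho(y)\leq r\},\qquad \ell(r)=\log(\ee+1/r), \]
and we use the exponents
\[ H=\frac12-\frac\alpha4,\qquad \gamma=d+2H=d+1-\frac\alpha2. \]

\subsection{The detection boundary}

\begin{Assumption}\label{A} One of the following holds.
\begin{enumerate}
\item[A1.] We have $d=\alpha=1$ and $p=2$. Each of $b$, $\sigma$, and $\theta$ has the form $f(\xi,Y(\xi))$, where $f$ is deterministic, measurable, bounded, and Lipschitz in the last variable, uniformly in $\xi$. The functions that define $\sigma$ and $\theta$ are bounded away from zero in absolute value.
\item[A2.] The values of $d$ and $\alpha$ are arbitrary, $b=0$, and $\sigma$ and $\theta$ are nonzero constants.
\end{enumerate}
\end{Assumption}

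We call $(Y(a)\colon a\in[0,T]\times K)$ the \emph{record} and denote its law on the product $\sigma$-field by $P_\nu$. Thus $P_0$ belongs to the same equation without jumps. Define
\begin{equation}\label{I}
I(\nu)=\int_{|z|\leq1}V\biggl(\Bigl(\frac{|z|}{\sqrt{\ell(|z|)}}\Bigr)^{1/\gamma}\biggr)\,\nu(\dd z).
\end{equation}

\begin{Theorem}[Dichotomy]\label{main} Suppose that Assumption~\ref{A} holds.
\begin{enumerate}
\item[(1)] If $I(\nu)<\infty$, then $P_\nu$ and $P_0$ are equivalent.
\item[(2)] If $I(\nu)=\infty$, then $P_\nu$ and $P_0$ are mutually singular.
\end{enumerate}
\end{Theorem}

For finite $K$ and $d=\alpha=1$, this is the criterion in the abstract. In terms of the Blumenthal--Getoor index $\beta=\inf\{r>0\colon\int_{|z|\leq1}|z|^r\,\nu(\dd z)<\infty\}$, we immediately obtain the following.

\begin{Corollary}\label{cor} Suppose that Assumption~\ref{A} holds and that $V(r)\asymp r^{d-D}$ for small $r$, where $0\leq D<d$. Let $\beta_*=(d-D)/\gamma$. Then $P_\nu$ and $P_0$ are equivalent if $\beta<\beta_*$ and singular if $\beta>\beta_*$. They are also singular if $\nu$ agrees near zero with a $\beta_*$-stable L\'evy measure.
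\end{Corollary}

For finitely many sensors, $\beta_*=2d/(2d+2-\alpha)$. For sensors that cover a sphere, $\beta_*=2/(2d+2-\alpha)$.

\begin{Remark} We add three comments on Theorem~\ref{main}.
\begin{enumerate}
\item[(1)] If $I(\nu)<\infty$, any sequence of tests whose level tends to zero has a power that tends to zero, however the record is sampled. This covers compound Poisson and gamma noise, and in the setting of the abstract also inverse Gaussian noise. All these laws $P_\nu$ are equivalent to each other, so no nonconstant functional of $\nu$ can be estimated consistently on $\{I<\infty\}$.
\item[(2)] Equivalence is preserved under mixing. By conditioning, part (1) therefore remains true if the functions in A1 are random and independent of $(W,\mu)$. This includes exogenous stochastic volatility of arbitrary roughness.
\item[(3)] Degenerate or unbounded coefficients, as in the parabolic Anderson model, are not covered. Neither are nonlinear equations with colored noise.
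\end{enumerate}
\end{Remark}

\subsection{Testing for jumps}

In the singular regime, jumps reveal themselves by destroying the Gaussian modulus of continuity. Let $K_0$ be a countable dense subset of $K$ and define
\begin{equation}\label{S}
S(Y)=\sup\biggl\{\frac{|Y(t',x)-Y(t,x)|}{(t'-t)^H\sqrt{\ell(t'-t)}}\colon x\in K_0,\ t,t'\in[0,T]\cap\mathbb Q,\ t<t'\biggr\}.
\end{equation}
Let $\del=T/n$. For finite $K$, we write $S_n(Y)$ for the same supremum over $t,t'\in\{0,\del,\ldots,n\del\}$.

\begin{Theorem}\label{test} Let $Y$ be given by \eqref{Y} with bounded predictable coefficients.
\begin{enumerate}
\item[(1)] If $\nu=0$, then $\E[S(Y)]\leq C_0$, where $C_0$ depends on $b$ and $\sigma$ only through their bounds. For finite $K$, also $\E[S_n(Y)]\leq C_0$.
\item[(2)] Let $I(\nu)=\infty$. Suppose that $\theta$ is a nonzero constant, or that $d=\alpha=1$, $p=2$, and $|\theta|$ is bounded away from zero. Then $S(Y)=\infty$ almost surely. For finite $K$, also $S_n(Y)\to\infty$ in probability.
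\end{enumerate}
\end{Theorem}

Hence the test that rejects when $S_n(Y)>C_0/\eps$ has level $\eps$, and its power tends to one against every $\nu$ with $I(\nu)=\infty$. It requires no regularity of the volatility.

\subsection{Estimation of the jump activity index}\label{est}

\begin{Assumption}\label{B} We have $d=\alpha=1$, and $Y$ is given by \eqref{Y} with bounded predictable coefficients such that $|\theta|$ is bounded away from zero. In addition:
\begin{enumerate}
\item[B1.] There are $\beta\in(\frac23,2)$, $\beta'\in[\frac12,\beta)$, and $c_\pm\geq0$ with $c_++c_->0$ such that
\[ \nu(\dd z)=(c_+\one_{0<z\leq1}+c_-\one_{-1\leq z<0})|z|^{-1-\beta}\,\dd z+\nu'(\dd z), \]
where $\nu'$ is signed and $\int(|z|^{\beta'}\vee z^2)\,|\nu'|(\dd z)<\infty$.
\item[B2.] There are $\eta_1\in[0,1]$ and $\eta_2\in(0,1]$ such that for all $u\geq1$ and $a,a'\in\D$,
\[ \|\sigma(a)-\sigma(a')\|_{L^u(\PP)}\leq C_u|a-a'|_*^{\eta_1},\qquad \|\theta(a)-\theta(a')\|_{L^2(\PP)}\leq C|a-a'|_*^{\eta_2}. \]
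\end{enumerate}
\end{Assumption}

The coefficients may depend on both noises. The case $\eta_1=\eta_2=1$ means Brownian roughness in time and Lipschitz continuity in space. It includes bounded volatilities of the type used for the central limit theorem in \cite{Chong}. The condition on $\sigma$ is empty if $\eta_1=0$.

The estimator uses one sensor $x$. Choose $\varpi,\eps\in(0,\frac14)$ and an integer $Q\geq12/(\varpi\wedge\eps)$. With $k_n=\lfloor\del^{-\eps}\rfloor$ and $t_j=jk_n\del$, form the normalized differences
\[ Z_j=\del^{\varpi-1/4}\sum_{l=0}^Q(-1)^l\binom Ql Y(t_j-l\del,x). \]
Group them into blocks $\bZ_i=(Z_{iQ+1},\ldots,Z_{iQ+Q})$ for $0\leq i<n'=\lfloor n/(Qk_n)\rfloor$. Define $F\colon\R^Q\to\R$ by
\begin{equation}\label{F}
F(\mathbf u)=-\sum_{j=-Q}^Qw_j\sum_{l=1}^Q\frac1l\prod_{k=1}^l\bigl(1-\ee^{\ii ju_k}\bigr),\qquad w_j=(-1)^j\binom{2Q}{Q+j}.
\end{equation}
The estimator is
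\[ \hat\beta_n=\log_2\frac{U_n(2)}{U_n(1)},\qquad U_n(v)=\sum_{i=0}^{n'-1}F(v\bZ_i), \]
with $\hat\beta_n=0$ if this is undefined. The sum over $l$ in \eqref{F} is a truncated logarithmic series for the characteristic function of $Z_j$, and the weights $w_j$ remove the Gaussian part of the logarithm. Cancelling this part by combining frequencies is an idea from \cite{Reiss}; see also \cite{Bull}. Differences of high order serve to weaken the dependence, as in \cite{MP}.

\begin{Theorem}\label{upper} Under Assumption~\ref{B}, let
\[ \rr=\min\Bigl\{\frac{3\beta-2}{8}-\frac{\varpi\beta}{2},\ \Bigl(\frac34-\varpi\Bigr)(\beta-\beta'),\ \varpi+\frac{\eta_1}{2},\ \frac{\eta_2\beta}{4}\Bigr\}. \]
If $\rr>\eps$, then $\hat\beta_n-\beta=O_\PP(\del^{\rr-\eps})$.
\end{Theorem}

If $\eta_1=\eta_2=1$ and $\beta'\leq\frac\beta2+\frac13$, then $\rr\geq\frac{3\beta-2}{8}-\varpi$. Every exponent below $\frac{3\beta-2}{8}$ is then attained by taking $\varpi$ and $\eps$ small. This cannot be improved, even if $\beta$ is the only unknown.

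\begin{Theorem}\label{lower} Let $d=\alpha=1$, $b=y_0=0$, $\sigma=\theta=1$, and $\nu(\dd z)=\nu_\beta(\dd z)=|z|^{-1-\beta}\one_{|z|\leq1}\,\dd z$. For finite $K$, let $P^n_\beta$ be the law of $(Y(i\del,x)\colon1\leq i\leq n,\ x\in K)$. If $\beta\in(\frac23,2)$ and $\delta_n=\del^c$ with $c>\frac{3\beta-2}{8}$, then
\[ \|P^n_{\beta+\delta_n}-P^n_\beta\|_\TV\to0. \]
Consequently, no estimator converges with an exponent larger than $\frac{3\beta-2}{8}$, uniformly on a neighborhood of $\beta$.
\end{Theorem}

\begin{Remark} For the nonlinear equation \eqref{SHE} under A1, condition B2 holds with $\eta_1=0$ and $\eta_2=\frac12$, by the It\^o isometry and Lemma~\ref{incr}. Thus $\hat\beta_n$ is consistent for every $\beta>\frac23$ if $\varpi$ and $\eps/\varpi$ are small enough. By Corollary~\ref{cor}, consistent estimation is impossible for $\beta<\frac23$. We do not claim that the rate is optimal in this nonlinear case.
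\end{Remark}

\section{Overview of proofs}\label{overview}

This section derives Theorems~\ref{main} and \ref{upper} from a sequence of intermediate results, which are proved in the appendices. Theorems~\ref{test} and \ref{lower} are proved in Appendices~\ref{appC} and \ref{appD}.

\subsection{Overview of the proof of Theorem~\ref{main}}

Part (2) follows from Theorem~\ref{test}, because the event $\{S=\infty\}$ separates the two laws. The proof of part (1) has four steps.

\subsubsection*{Step 1: The visibility of a jump}
Fix $q\in(d/\gamma,1)$. For $e=(s,y,z)\in\X$ with $y\notin K$, define
\[ \psi(e)=1\wedge\frac{|z|}{\omega(\rho(y))},\qquad\omega(r)=r^\gamma\sqrt{\ell(r)}. \]
Points with $y\in K$ form an $m$-null set and will be ignored.

\begin{Lemma}\label{integral}
\textup{(1)} If $I(\nu)<\infty$, then $\int|z|\,\nu(\dd z)<\infty$ and $\int_\X\psi^q\,\dd m<\infty$.

\textup{(2)} If $I(\nu)=\infty$, then for all $M,\eps>0$, the set
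\[ \mathcal V_{M,\eps}=\{(y,z)\colon0<\rho(y)\leq\eps,\ |z|\geq M\omega(\rho(y))\} \]
has infinite measure under $\dd y\,\nu(\dd z)$.
\end{Lemma}

For the rest of this subsection, Assumption~\ref{A} is in force and $I(\nu)<\infty$. In particular, $L$ is not compensated.

\subsubsection*{Step 2: Hiding one jump}
Seen from a distance, a point source of heat can be replaced by a smooth source that acts slightly later.

\begin{Lemma}\label{cut} For every $r>0$, there are smooth functions $\chi_r$ and $\phi_r$ on $\R^{1+d}$ with $0\leq\chi_r\leq1$ and
\begin{equation}\label{split} G=\chi_rG+G*\phi_r, \end{equation}
where $*$ is convolution in space and time. Both $\chi_rG$ and $\phi_r$ vanish outside $\mathcal C_r=(0,r^2)\times\{|x|<r\}$. Moreover,
\begin{equation}\label{phi}
|\phi_r(t,x)|\lec|t|\,r^{-d-4},\qquad\iint|\hat\phi_r(t,k)|^2|k|^{d-\alpha}\,\dd k\,\dd t\lec r^{-2\gamma}.
\end{equation}
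\end{Lemma}

If $\mu$ is replaced by a finite point configuration $\zeta$, the equation can be solved by Picard iteration from one jump time to the next. This expresses the record as a jointly measurable function $\cY(W,\zeta)$. Identities between records are understood to hold almost surely in each coordinate. This suffices because a measurable set depends on countably many coordinates only.

For a predictable $\cH$-valued process $h$, let $\|h\|^2=\int_0^T\|h(t)\|_\cH^2\,\dd t$, and let $W+h$ be the noise $f\mapsto W(f)+\int_0^T\langle f(t),h(t)\rangle_\cH\,\dd t$. We write $h^R$ for the process that equals $h$ until $\int_0^t\|h(s)\|_\cH^2\,\dd s$ reaches $R$, and zero afterwards.

\begin{Proposition}\label{one} Let $\zeta$ be a Poisson measure, independent of $W$, whose intensity is finite and bounded by $m$. Let $e=(s_0,y_e,z)\in\X$ and $\rho=\rho(y_e)>0$. There is a process $h_e$, predictable for the filtration of $(W,\zeta)$ and vanishing outside $[s_0,s_0+\rho^2]$, such that
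\begin{equation}\label{cost} \E[\|h_e\|^2]\leq Cz^2\rho^{-2\gamma} \end{equation}
and, for every $R>0$,
\begin{equation}\label{same} \cY(W,\zeta+\delta_e)=\cY(W+h_e^R,\zeta)\qquad\text{on }\{\|h_e\|^2<R\}. \end{equation}
The constant $C$ depends neither on $e$ nor on the intensity of $\zeta$.
\end{Proposition}

\subsubsection*{Step 3: Hiding many jumps}
For $A\subseteq\X$ with $m(A)<\infty$, let $P^A$ be the law of $\cY(W,\mu|_A)$. Note that $P^\emptyset=P_0$. Removing the jumps one at a time gives a qualitative statement.

\begin{Lemma}\label{finite} If $m(A)<\infty$, then $P^A\ll P_0$. \end{Lemma}

For a quantitative statement, we stop $h_e$ at the level $R=(1-q)\ell(\rho)$. In the setting of Proposition~\ref{one}, let $D_e$ be the density of the law of $(W+h_e^R,\zeta)$ with respect to that of $(W,\zeta)$, evaluated at $(W,\zeta)$.

\begin{Lemma}\label{dens} With this choice of $R$,
\[ \PP(\|h_e\|^2\geq R)\lec\psi(e)^2,\qquad\E[(D_e-1)^2]\lec(\ee+1/\rho)\,\psi(e)^{2q}. \]
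Furthermore, $D_{(s,y,z)}$ and $D_{(s',y,z)}$ are uncorrelated if $|s-s'|>\rho(y)^2$.
\end{Lemma}

The factor $1/\rho$ is the exponential cost of the shift. Averaging over the jump time gains a factor $\rho^2$, and this leads to the central estimate.

\begin{Proposition}\label{many} Let $A,B\subseteq\X$ be disjoint sets of finite $m$-measure, where $B=(0,T)\times B'$. Then, with a constant that does not depend on $A$ or $B$,
\[ \|P^{A\cup B}-P^A\|_\TV\leq C\int_B\psi^q\,\dd m. \]
\end{Proposition}

\subsubsection*{Step 4: Passing to the limit}
Let $A_k=\{(s,y,z)\in\X\colon|y|\leq k,\ |z|\geq1/k\}$ and $\eps_k=C\int_{\X\setminus A_k}\psi^q\,\dd m$. Then $m(A_k)<\infty$, and $\eps_k\to0$ by Lemma~\ref{integral}.

\begin{Lemma}\label{stable} The finite-dimensional distributions of $P^{A_k}$ converge weakly to those of $P_\nu$. \end{Lemma}

The total variation distance is lower semicontinuous under this convergence. Proposition~\ref{many}, with $A=A_k$, $B=A_l\setminus A_k$, and $l\to\infty$, therefore gives $\|P_\nu-P^{A_k}\|_\TV\leq\eps_k$. Together with Lemma~\ref{finite}, this proves $P_\nu\ll P_0$.

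Conversely, let $P_\nu(\cN)=0$ and $l>k$. By considering the event $\{\mu(A_k)=0\}$, we see that $P^{A_l}\geq\ee^{-m(A_k)}P^{A_l\setminus A_k}$. Proposition~\ref{many} with $A=\emptyset$ now yields
\[ P_0(\cN)\leq P^{A_l\setminus A_k}(\cN)+\eps_k\leq\ee^{m(A_k)}P^{A_l}(\cN)+\eps_k\leq\ee^{m(A_k)}\eps_l+\eps_k. \]
Letting first $l\to\infty$ and then $k\to\infty$, we get $P_0(\cN)=0$. This proves Theorem~\ref{main}.

\subsection{Overview of the proof of Theorem~\ref{upper}}

After a bounded change of $b$, we may assume that $L$ is compensated. Let $a_j=(t_j,x)$. The kernel of $Z_j$ and its localized version are
\begin{equation}\label{g}
g_j(\xi)=\del^{\varpi-1/4}\sum_{l=0}^Q(-1)^l\binom Ql G(t_j-l\del-s,x-y),\qquad\bar g_j(\xi)=g_j(\xi)\one_{|a_j-\xi|_*^2<k_n\del}.
\end{equation}
The functions $\bar g_j$ are translates of each other and live on the disjoint time intervals $(t_{j-1},t_j)$. By Lemma~\ref{kernel},
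\[ \int|\bar g_j|^r\,\dd\xi\asymp\pi_r:=\del^{3/2-(3/4-\varpi)r},\qquad r\in[\tfrac12,2]. \]
We freeze the coefficients at the beginning of each block. For $iQ<j\leq iQ+Q$, let
\[ \bar Z_j=\sigma(a_{iQ})\int\bar g_j\,\dd W+\theta(a_{iQ})\int\bar g_j\,\dd L, \]
and form the blocks $\bar\bZ_i$ as before. The next two lemmas hold uniformly in $i$, for $v\in\{1,2\}$.

\begin{Lemma}\label{freeze} We have $\E[|F(v\bZ_i)-F(v\bar\bZ_i)|]\lec\pi_\beta\del^{\rr-\eps}$ and $\E[F(v\bar\bZ_i)^2]\lec\pi_\beta$. \end{Lemma}

\begin{Lemma}\label{mean} There are numbers $C_n\asymp\pi_\beta$, independent of $i$ and $v$, such that
\[ \bigl|\E[F(v\bar\bZ_i)\mid\cF_{t_{iQ}}]-C_nv^\beta|\theta(a_{iQ})|^\beta\bigr|\lec\pi_{\beta'}. \]
\end{Lemma}

After conditional centering, the variables $F(v\bar\bZ_i)$ are martingale differences. Their sum is $O_\PP(\sqrt{n'\pi_\beta})$ by Lemma~\ref{freeze}. Since
\[ (n'\pi_\beta)^{-1/2}\asymp\del^{\frac{3\beta-2}{8}-\frac{\varpi\beta}{2}-\frac\eps2},\qquad\frac{\pi_{\beta'}}{\pi_\beta}=\del^{(\frac34-\varpi)(\beta-\beta')}, \]
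we obtain
\[ U_n(v)=v^\beta C_n\sum_{i=0}^{n'-1}|\theta(a_{iQ})|^\beta+O_\PP\bigl(n'\pi_\beta\del^{\rr-\eps}\bigr). \]
The first term is at least a positive constant times $n'\pi_\beta$. Hence $U_n(2)/U_n(1)=2^\beta+O_\PP(\del^{\rr-\eps})$, which proves Theorem~\ref{upper}.

\appendix

\section{Auxiliary results and heat kernel estimates}

\begin{proof}[Proof of Lemma~\ref{integral}]
Let $r\leq R$ and take a maximal subset of $K$ whose points have mutual distances larger than $2r$. The balls of radius $r$ around these points are disjoint, and those of radius $3R$ cover $\{\rho\leq R\}$. Therefore,
\begin{equation}\label{doubling} V(R)\leq(3R/r)^dV(r). \end{equation}
The function $\omega$ is an increasing bijection of $(0,\infty)$, and $\ell(\omega(r))\asymp\ell(r)$. Thus $r_z=\omega^{-1}(|z|)$ satisfies $r_z\asymp(|z|/\sqrt{\ell(|z|)})^{1/\gamma}$, and \eqref{doubling} gives $I(\nu)\asymp\int_{|z|\leq1}V(r_z)\,\nu(\dd z)$.

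(1) Since $d<\gamma$, we have $V(r_z)\gtrsim r_z^d\gtrsim|z|$ for $|z|\leq1$, and $V(r_z)\lec|z|\leq|z|^p$ for $|z|>1$. So both $|z|$ and $V(r_z)$ are $\nu$-integrable. From $\ell(r)\leq(1+j)\ell(2^jr)$, we get $\omega(2^jr_z)\geq2^{j\gamma}(1+j)^{-1/2}|z|$. Decomposing $\{\rho>r_z\}$ into the sets $\{2^jr_z<\rho\leq2^{j+1}r_z\}$ and using \eqref{doubling} and $q\gamma>d$, we find
\[ \int_{\R^d}\psi(s,y,z)^q\,\dd y\lec V(r_z)\Bigl(1+\sum_{j\geq0}2^{j(d-q\gamma)}(1+j)^{q/2}\Bigr)\lec V(r_z). \]

(2) The measure of $\mathcal V_{M,\eps}$ is $\int V(\eps\wedge r_{z/M})\,\nu(\dd z)$. For $|z|\leq1$, we have $\eps\wedge r_{z/M}\gtrsim r_z$, so the claim follows from \eqref{doubling}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{cut}]
Take a smooth $\chi\colon\R^{1+d}\to[0,1]$ that equals $1$ near the origin and has compact support in $\{|a|_*<1\}$. With $\mathcal L=\partial_t-\frac\kappa2\Delta+\lambda$, define
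\[ \chi_r(t,x)=\chi(t/r^2,x/r),\qquad\phi_r=\mathcal L\bigl((1-\chi_r)G\bigr). \]
Away from the origin, $G$ is smooth and $\mathcal LG=0$. So $\phi_r$ is smooth and vanishes outside $\mathcal C_r$. In the sense of distributions, $\mathcal L(\chi_rG)=\delta_0-\phi_r$. As $\chi_rG$ has compact support, convolution with $G$ gives $(1-\chi_r)G=G*\phi_r$. Both sides are continuous, so \eqref{split} holds everywhere.

By scaling, $\phi_r(t,x)=\ee^{-\lambda t}r^{-d-2}\phi(t/r^2,x/r)$ for a fixed smooth, compactly supported function $\phi$ that vanishes for $t\leq0$. This gives the first bound in \eqref{phi}. It also shows that the integral in \eqref{phi} is at most a constant times $r^{-4}\,r^2\,r^{-(2d-\alpha)}=r^{-2\gamma}$.
\end{proof}

\begin{Lemma}\label{incr} Let $a,a'\in\D$, $\delta=|a-a'|_*$, and $g=|G(a-\cdot)-G(a'-\cdot)|$. Then $\|g\|\lec\delta^{2H}$ and $\int_\D g\,\dd\xi\lec\delta$.
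\end{Lemma}
\begin{proof}
Suppose that $t\geq t'$. For $t-s\geq2\delta^2$, the mean value theorem gives
\[ g(s,y)\lec\delta(t-s)^{-1/2}\tilde G(t-s,x-y), \]
where $\tilde G$ is a heat kernel with $\lambda=0$ and a larger diffusivity. For $t-s<2\delta^2$, we bound $g$ by the sum of the two kernels. The $\cH$-norm is monotone on nonnegative functions because the covariance is nonnegative, and $\|\tilde G(u,\cdot)\|_\cH^2=Cu^{-\alpha/2}$. Hence
\[ \|g\|^2\lec\int_0^{2\delta^2}u^{-\alpha/2}\,\dd u+\delta^2\int_{2\delta^2}^\infty u^{-1-\alpha/2}\,\dd u\lec\delta^{2-\alpha}=\delta^{4H}. \]
In the same way, $\int_\D g\,\dd\xi\lec(\delta^2\wedge T)+\delta\int_0^Tu^{-1/2}\,\dd u\lec\delta$.
\end{proof}

\begin{Lemma}\label{kernel} For the kernels in \eqref{g}, we have $\int|\bar g_j|^r\,\dd\xi\asymp\pi_r$ for $r\in[\frac12,2]$, and $\|g_j-\bar g_j\|_{L^1}+\|g_j-\bar g_j\|_{L^2}\lec\del^{10}$.
\end{Lemma}
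\begin{proof}
We have $G(a)\lec|a|_*^{-1}$ and $|\partial_t^QG(a)|\lec|a|_*^{-2Q-1}$, and a parabolic ball of radius $R$ has volume $4R^3$. The first bound shows that the set $\{|a_j-\xi|_*\leq2\sqrt{Q\del}\}$ contributes at most a constant times $\del^{(\varpi-1/4)r+(3-r)/2}=\pi_r$. Outside this set, the second bound gives $|g_j(\xi)|\lec\del^{\varpi-1/4+Q}|a_j-\xi|_*^{-2Q-1}$. So for $k\geq4Q$,
\[ \int_{|a_j-\xi|_*^2\geq k\del}|g_j|^r\,\dd\xi\lec\pi_rk^{3/2-Qr}. \]
The choices $k=4Q$ and $k=k_n$ give all upper bounds, as $Q\eps\geq12$. For the lower bound, integrate over $\{|a_j-\xi|_*^2<\del\}$, where only the term $l=0$ in \eqref{g} is present.
\end{proof}

\section{Details for the proof of Theorem~\ref{main}}

We use two facts about a Poisson measure $\zeta$; see Theorems~4.1 and 19.1 in \cite{LP}. If $\zeta$ has intensity $m'$, the \emph{Mecke formula} states that for $f\geq0$,
\[ \E\Bigl[\int f(e,\zeta)\,\zeta(\dd e)\Bigr]=\int\E[f(e,\zeta+\delta_e)]\,m'(\dd e). \]
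If $\zeta_u$ has intensity $m'+um''$ with $m''$ finite, and $f$ is bounded, then
\begin{equation}\label{russo} \frac{\dd}{\dd u}\E[f(\zeta_u)]=\int\E[f(\zeta_u+\delta_e)-f(\zeta_u)]\,m''(\dd e). \end{equation}

Under A1, we suppress the explicit dependence of the coefficients on $\xi$. For a Poisson measure $\zeta$ with intensity at most $m$ and a predictable field $v$, let
\[ \cM_v(\dd\xi)=b(v(\xi))\,\dd\xi+\sigma(v(\xi))\,W(\dd\xi)+\int z\,\theta(v(\xi))\,\zeta(\dd\xi,\dd z). \]
The equation driven by $(W,\zeta)$ then reads $Y=Y_0+G*\cM_Y$. Recall that $\int(|z|+z^2)\,\nu(\dd z)<\infty$. If $\Gamma$ is deterministic with $\int|\Gamma|\,\dd\xi\lec1$, the It\^o isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{basic}
\E\biggl[\Bigl|\int\Gamma\,\dd(\cM_v-\cM_{v'})\Bigr|^2\biggr]\lec\int(\Gamma^2+|\Gamma|)(\xi)\,\E[1\wedge(v-v')^2(\xi)]\,\dd\xi.
\end{equation}
Since $d=1$, we also have
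\begin{equation}\label{small} c_\Lambda=\int_\D\ee^{-\Lambda t}(G^2+G)(a)\,\dd a\to0\qquad\text{as }\Lambda\to\infty. \end{equation}
Taking suprema with the weight $\ee^{-\Lambda t}$, we deduce that for bounded measurable $f\geq0$ on $\D$,
\begin{equation}\label{gronwall} f\lec(G^2+G)*f\quad\Longrightarrow\quad f=0. \end{equation}

Finally, let $\cE(h)=\exp(\int h\,\dd W-\frac12\|h\|^2)$. If $\|h\|$ is bounded, Girsanov's theorem shows that the law of $(W+h,\zeta)$ under $\cE(-h)\cdot\PP$ equals the law of $(W,\zeta)$ under $\PP$.

\begin{proof}[Proof of Proposition~\ref{one}]
Write $\xi_0=(s_0,y_e)$. Under A2, let $\varphi=\theta z\,\phi_\rho(\cdot-\xi_0)$ and define $h_e$ by $\hat h_e(t,k)=\sigma^{-1}|k|^{d-\alpha}\hat\varphi(t,k)$. Shifting $W$ by $h_e$ adds $G*\varphi$ to the solution. By Lemma~\ref{cut}, this equals $\theta zG(\cdot-\xi_0)$ on $[0,T]\times K$, which proves \eqref{same}. The bound \eqref{cost} follows from \eqref{phi}.

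Now assume A1, so that $2\gamma=3$. Let $Y'$ be the solution with the additional jump:
\begin{equation}\label{Yprime} Y'=Y_0+G*\cM_{Y'}+z\,\theta(Y'(\xi_0))\,G(\cdot-\xi_0). \end{equation}

\emph{The local scale.} Define
\[ r(t,x)=\tfrac12\min\bigl\{\rho(x),\ (s_0+\rho^2-t)_+^{1/2}\bigr\}. \]
Then $r(\xi_0)=\rho/2$, and $r$ vanishes exactly on $[0,T]\times K$ and from time $s_0+\rho^2$ on. Suppose that $r(\xi)>0$ and $a-\xi\in\mathcal C_{r(\xi)}$. Then $|\rho(x)-\rho(y)|<r(\xi)$ and $3r(\xi)^2\leq s_0+\rho^2-t\leq s_0+\rho^2-s$. It follows that
\begin{equation}\label{whitney} \tfrac12r(\xi)\leq r(a)\leq\tfrac32r(\xi). \end{equation}
For $r(\xi)>0$, let
\[ G^\sharp(a,\xi)=(\chi_{r(\xi)}G)(a-\xi),\qquad\phi^\sharp(a,\xi)=\phi_{r(\xi)}(a-\xi), \]
and let both kernels be zero if $r(\xi)=0$. They vanish unless $t>s$, $r(a)>0$, and \eqref{whitney} holds. Clearly, $0\leq G^\sharp(a,\xi)\leq G(a-\xi)$.

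By \eqref{phi} and \eqref{whitney}, the function $\phi^\sharp(a,\cdot)$ is bounded by $Cr(a)^{-3}$ and supported in a parabolic ball of radius $2r(a)$. Moreover, \eqref{phi} gives $\int_\D|\phi_r|\lec1\wedge r^{-4}\leq r^{-3}$. Therefore,
\begin{equation}\label{schur}
\int_\D|\phi^\sharp(a,\xi)|\,\dd\xi\lec1,\qquad\int_\D\bigl((\phi^\sharp)^2+|\phi^\sharp|\bigr)(a,\xi)\,\dd a\lec r(\xi)^{-3}.
\end{equation}

\emph{The correction.} For a predictable field $v$, put
\[ \cR_v=z\,\theta(Y'(\xi_0))\,\delta_{\xi_0}+\cM_{Y'}-\cM_{Y'-v}. \]
We solve the equation
\begin{equation}\label{v} v(a)=\int G^\sharp(a,\xi)\,\cR_v(\dd\xi) \end{equation}
by Picard iteration, starting from $v_0=0$. By \eqref{basic} and \eqref{small}, the numbers $\sup_a\ee^{-\Lambda t}\E[(v_{k+1}-v_k)^2(a)]$ are finite for $k\geq1$ and decrease geometrically if $\Lambda$ is large. Thus $v_k(a)$ converges in $L^2(\PP)$ to a predictable solution $v(a)$ of \eqref{v}. All iterates, and hence $v$, vanish for $t\leq s_0$ and on $\{r=0\}$. In particular, $\cR_v$ is carried by $\{s\geq s_0,\ r>0\}$.

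We need to know how fast $v$ decays near $\{r=0\}$. Let
\[ [v]=\int_{\{r>0\}}\ee^{-\Lambda t}r(a)^{-3}\,\E[v(a)^2]\,\dd a. \]
By \eqref{basic},
\[ \E[v_{k+1}(a)^2]\lec z^2G^\sharp(a,\xi_0)^2+\int\bigl((G^\sharp)^2+G^\sharp\bigr)(a,\xi)\,\E[v_k(\xi)^2]\,\dd\xi. \]
Multiply by $\ee^{-\Lambda t}r(a)^{-3}$ and integrate over $a$. On the support of $G^\sharp$, we have $r(a)^{-3}\leq8r(\xi)^{-3}$, so
\[ [v_{k+1}]\leq Cc_\Lambda\bigl(z^2\rho^{-3}+[v_k]\bigr). \]
Fix $\Lambda$ such that $Cc_\Lambda\leq\frac12$. This choice depends neither on $e$ nor on the intensity of $\zeta$. Induction and Fatou's lemma give $[v]\leq z^2\rho^{-3}$.

\emph{The shift.} The predictable field
\[ \varphi(a)=\int\phi^\sharp(a,\xi)\,\cR_v(\dd\xi) \]
vanishes unless $s_0<t<s_0+\rho^2$. By \eqref{basic} and \eqref{schur},
\begin{equation}\label{varphi} \E\Bigl[\int_\D\varphi(a)^2\,\dd a\Bigr]\lec z^2\rho^{-3}+\ee^{\Lambda T}[v]\lec z^2\rho^{-3}. \end{equation}
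Now apply \eqref{split} with $r=r(\xi)$ at the point $a-\xi$ and integrate against $\cR_v(\dd\xi)$. This yields
\begin{equation}\label{fubini} G*\cR_v=v+G*\varphi. \end{equation}
The order of integration may be exchanged here. Indeed, the estimate \eqref{varphi} shows that the $W$-integral in $\varphi$ exists as an $L^2(\D)$-valued It\^o integral, so it commutes with the pairing against $G(a-\cdot)\in L^2(\D)$. For the other two integrals, the same estimate holds with absolute values, and Fubini's theorem applies.

Put $\tilde Y=Y'-v$. By \eqref{Yprime}, $G*\cR_v=Y'-Y_0-G*\cM_{\tilde Y}$, so \eqref{fubini} becomes
\[ \tilde Y=Y_0+G*\cM_{\tilde Y}+G*\varphi. \]
Thus $\tilde Y$ solves the equation driven by $(W+h_e,\zeta)$, where $h_e=\varphi/\sigma(\tilde Y)$. As $|\sigma|$ is bounded below, \eqref{cost} follows from \eqref{varphi}.

\emph{Identification of the record.} Let $\tau$ be the time at which $h_e^R$ is switched off, with $\tau=\infty$ if $\|h_e\|^2<R$. Let $\E'$ denote expectation under $\cE(-h_e^R)\cdot\PP$, and let $\bar Y$ be the solution driven by $(W+h_e^R,\zeta)$. The fields $\tilde Y$ and $\bar Y$ satisfy the same equation on $\{t\leq\tau\}$. We apply \eqref{basic} under the new measure, with the integrands stopped at $\tau$. It shows that
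\[ f(a)=\E'\bigl[\one_{t\leq\tau}\bigl(1\wedge(\tilde Y-\bar Y)^2(a)\bigr)\bigr] \]
satisfies the inequality in \eqref{gronwall}. Hence $\bar Y(a)=\tilde Y(a)$ on $\{\tau=\infty\}$. Since $v=0$ on $[0,T]\times K$, we obtain \eqref{same}.
\end{proof}

The construction is measurable in $e$. We may therefore choose the densities $D_e$ to be jointly measurable.

\begin{proof}[Proof of Lemma~\ref{finite}]
Let $P_0(\cN)=0$, $\zeta=\mu|_A$, and $p_l=\PP(\cY(W,\zeta)\in\cN,\ \zeta(\X)=l)$. Then $p_0=0$. Suppose that $p_l=0$. By Girsanov's theorem, the same event with $W+h_e^R$ in place of $W$ is also a null set. So \eqref{same} gives
\[ \PP(\cY(W,\zeta+\delta_e)\in\cN,\ \zeta(\X)=l)\leq\PP(\|h_e\|^2\geq R). \]
Letting $R\to\infty$, we see that the left-hand side vanishes. By the Mecke formula, its integral over $e\in A$ equals $(l+1)p_{l+1}$. Hence $P^A(\cN)=\sum_lp_l=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dens}]
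Write $h=h_e^R$. Since $\|h\|^2=\|h_e\|^2\wedge R$, the bound \eqref{cost} gives
\begin{equation}\label{markov} \PP(\|h_e\|^2\geq R)\leq\E[\|h\|^2/R]\lec\psi(e)^2. \end{equation}
The two laws in the definition of $D_e$ are the images of $\PP$ and $\cE(-h)\cdot\PP$ under the same map $(W+h,\zeta)$. Taking images does not increase the $\chi^2$-divergence, so
\[ \E[(D_e-1)^2]\leq\E[\cE(-h)^{-1}]-1=\E\bigl[\cE(h)(\ee^{\|h\|^2}-1)\bigr]\leq\ee^R\,\E[\cE(h)\|h\|^2/R]. \]
For $u\geq1$, the $L^u$-norm of $\cE(h)$ is at most $\ee^{(u-1)R/2}$. We apply H\"older's inequality with exponents $\frac1{1-q}$ and $\frac1q$, and use $\|h\|^2/R\leq1$. This bounds the last expression by $\ee^{R/(1-q)}\E[\|h\|^2/R]^q$. Since $\ee^{R/(1-q)}=\ee+1/\rho$, the second estimate follows from \eqref{markov}.

For the last claim, work on the canonical space of $(W,\zeta)$. Let $\cG_t$ be generated by all of $\zeta$ and by $W$ up to time $t$. Let $e=(s,y,z)$ and $\mathbb Q_e=D_e\cdot\PP$. As $h$ vanishes before $s$, the measures $\mathbb Q_e$ and $\PP$ agree on $\cG_s$, that is, $\E[D_e\mid\cG_s]=1$. As $h$ is adapted and vanishes after $s+\rho^2$, the later increments of $W$ are Brownian and independent of $\cG_{s+\rho^2}$ under both measures. So $D_e$ is $\cG_{s+\rho^2}$-measurable. If $s'>s+\rho^2$, conditioning on $\cG_{s'}$ now gives $\E[(D_{(s,y,z)}-1)(D_{(s',y,z)}-1)]=0$.
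\end{proof}

\begin{proof}[Proof of Proposition~\ref{many}]
Let $\Phi$ be a measurable function of the record with $|\Phi|\leq1$. For $u\in[0,1]$, let $\zeta_u$ be a Poisson measure with intensity $m|_A+u\,m|_B$, and construct $D_e$ with $\zeta=\zeta_u$. By \eqref{same} and Lemma~\ref{dens},
\[ \E[\Phi(\cY(W,\zeta_u+\delta_e))]=\E[\Phi(\cY(W,\zeta_u))D_e]+O(\psi(e)^2). \]
Inserting this into \eqref{russo}, we get
\[ \Bigl|\frac{\dd}{\dd u}\E[\Phi(\cY(W,\zeta_u))]\Bigr|\lec\int_B\psi^2\,\dd m+\int_{B'}\E\biggl[\Bigl|\int_0^T(D_{(s,y,z)}-1)\,\dd s\Bigr|\biggr]\,\dd y\,\nu(\dd z). \]
For fixed $(y,z)$, the value of $\psi$ does not depend on $s$, and Lemma~\ref{dens} yields
\[ \E\biggl[\Bigl|\int_0^T(D_{(s,y,z)}-1)\,\dd s\Bigr|^2\biggr]\lec(\rho(y)^2\wedge T)\Bigl(\ee+\frac1{\rho(y)}\Bigr)\psi^{2q}\lec\psi^{2q}. \]
Since $\psi^2\leq\psi^q$, the derivative is at most $C\int_B\psi^q\,\dd m$ in absolute value. It remains to integrate over $u$.
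\end{proof}

\begin{proof}[Proof of Lemma~\ref{stable}]
Let $Y^k$ be the solution driven by $(W,\mu|_{A_k})$. For each $a$, the variable
\[ \int_{\X\setminus A_k}G(a-\xi)|z|\,\mu(\dd\xi,\dd z) \]
tends to zero in $L^1(\PP)$. Under A2, this proves the lemma. Under A1, it shows together with \eqref{basic} that $f_k(a)=\E[1\wedge(Y-Y^k)^2(a)]$ satisfies $f_k\lec o(1)+(G^2+G)*f_k$ at every point. By Fatou's lemma and \eqref{gronwall}, $\limsup_kf_k=0$.
\end{proof}

\section{Proof of Theorem~\ref{test}}\label{appC}

After a bounded change of $b$, we may assume that $L$ is compensated. Let $X$ and $J$ be the integrals in \eqref{Y} against $W$ and $L$, respectively. The field $Y$ is continuous in probability. For finite $K$, this implies that $S_n(Y)\leq S(Y)$ almost surely, and that each quotient in \eqref{S} is a limit in probability of quotients on the grid. It therefore suffices to prove the statements about $S(Y)$.

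\medskip\noindent\emph{Part (1).} The function $Y_0$ is Lipschitz for $|\cdot|_*$, and so is the drift term by Lemma~\ref{incr}. As $2H<1$, both make a bounded contribution to $S(Y)$.

By the same lemma, $X(a)-X(a')$ is the terminal value of a continuous martingale whose quadratic variation is at most $C|a-a'|_*^{4H}$. Hence
\[ \PP\bigl(|X(a)-X(a')|>u|a-a'|_*^{2H}\bigr)\leq2\ee^{-u^2/(2C)}. \]
Take a box that contains $[0,T]\times K$. Let $X_k^*$ be the largest absolute increment of $X$ between neighbors in the grid that divides the time side into $4^k$ parts and each spatial side into $2^k$ parts. There are $O(2^{(d+2)k})$ such pairs. A union bound shows that $X^*=\sup_{k\geq0}2^{2Hk}(1+k)^{-1/2}X_k^*$ has a bounded expectation. Chaining along these grids gives $S(X)\lec X^*$.

This proves part (1). It also shows that $S(Y-J)<\infty$ almost surely for every $\nu$.

\medskip\noindent\emph{Part (2).} We have to show that $S(J)=\infty$. Let $\eps^2<T/4$. Given $\xi=(s,y)$ with $0<s<T/2$ and $0<\rho=\rho(y)\leq\eps$, choose measurably a point $x\in K_0$ with $|x-y|\leq2\rho$ and rational times
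\[ t\in((s-\rho^2)_+,s),\qquad t'\in(s+\rho^2,s+2\rho^2). \]
Then $G(t-s,x-y)=0$ and $G(t'-s,x-y)\gtrsim\rho^{-d}$. So for some $c>0$,
\begin{equation}\label{bump} \frac{G(t'-s,x-y)-G(t-s,x-y)}{(t'-t)^H\sqrt{\ell(t'-t)}}\geq\frac{c}{\omega(\rho)}. \end{equation}
It remains to rule out that the other jumps cancel such a bump.

\emph{Constant $\theta$.} We follow the principle that an infinitely divisible process without Gaussian part is no smoother than its kernel \cite{Rosinski}. Suppose that $\PP(S(J)\leq M)>0$ for some $M$. By martingale convergence, there are $k$ and an event $\Omega_0$ of positive probability, determined by $\mu|_{A_k}$, such that $\PP(S(J)\leq M\mid\Omega_0)\geq\frac34$. By Lemma~\ref{integral} and \eqref{bump}, we can find $B\subseteq\X\setminus A_k$ with $m(B)=16$ such that $S(\theta zG(\cdot-\xi))>2M$ for all $(\xi,z)\in B$.

Let $e=(\xi,z)$ be an independent point with law $m|_B/16$. By the Mecke formula, the law of $\mu+\delta_e$ has density $\mu(B)/16$ with respect to that of $\mu$. This density is independent of $\Omega_0$, and $\frac12\E[|\mu(B)/16-1|]\leq\frac18$. Thus,
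\[ \PP\bigl(S(J+\theta zG(\cdot-\xi))\leq M\mid\Omega_0\bigr)\geq\tfrac58. \]
With positive probability, both $S(J)$ and $S(J+\theta zG(\cdot-\xi))$ are therefore at most $M$. This contradicts the triangle inequality.

\emph{Predictable $\theta$, with $d=\alpha=1$ and $p=2$.} Fix $l$, $M$, and $\eps$. By Lemma~\ref{integral}, there is $B'\subseteq\mathcal V_{M,\eps}$ such that $B=(0,T/2)\times B'$ has $m(B)=l$. With probability at least $1-\ee^{-l}-4l\eps^2/T$, the measure $\mu|_B$ has a first point $(s,y,z)$ and no further point up to time $s+2\eps^2$. On this event, choose $t$, $t'$, and $x$ as above, and let $g=G((t',x)-\cdot)-G((t,x)-\cdot)$. Then
\begin{align*}
J(t',x)-J(t,x)&=z\,\theta(s,y)G(t'-s,x-y)-\int_Bg(\xi')\theta(\xi')z'\,m(\dd\xi',\dd z')\\
&\quad+\int_{\X\setminus B}g(\xi')\theta(\xi')z'\,\tilde\mu(\dd\xi',\dd z').
\end{align*}
By Lemma~\ref{incr}, $\int g^2\lec\rho$. The square of the second term is therefore $O(l\rho)$, by the Cauchy--Schwarz inequality. The measure $\mu|_{\X\setminus B}$ remains Poisson if the filtration is enlarged at time zero by $\mu|_B$, and $(t,t',x)$ takes only countably many values. So the third term has a conditional second moment of order $\rho$, given $\mu|_B$.

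Divide by $(t'-t)^{1/4}\sqrt{\ell(t'-t)}\geq\sqrt\rho$. By \eqref{bump} and Chebyshev's inequality, there is $c'>0$ such that
\[ \PP(S(J)\geq c'M)\geq1-\ee^{-l}-\frac{4l\eps^2}{T}-\frac{C(1+l)}{M^2}. \]
Let $\eps\to0$, then $M\to\infty$, and finally $l\to\infty$. \qed

\section{Proofs for Section~\ref{est}}\label{appD}

The weights in \eqref{F} satisfy
\begin{equation}\label{weights} \sum_{j=-Q}^Qw_j\ee^{\ii ju}=f(u):=(2-2\cos u)^Q. \end{equation}
In particular, $\sum_jw_jj^l=0$ for $0\leq l<2Q$. Thus $F$ is a real trigonometric polynomial whose Taylor series starts at order $2Q$, and
\begin{equation}\label{Fbound} |F(\mathbf u)|\lec1\wedge|\mathbf u|^{2Q},\qquad|\nabla F(\mathbf u)|\lec1\wedge|\mathbf u|^{2Q-1}. \end{equation}
Errors of order $\del^{10}$ are negligible below because $\pi_\beta,\pi_{\beta'}\geq\del^{3/2}$ and $\rr\leq\frac12$.

\begin{proof}[Proof of Lemma~\ref{freeze}]
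We first show that for a bounded predictable field $\vartheta$,
\begin{equation}\label{jumpest}
\E\biggl[1\wedge\Bigl(\int\bar g_j\vartheta\,\dd L\Bigr)^2\biggr]\lec\pi_\beta\sup_{\xi\colon\bar g_j(\xi)\neq0}\E[|\vartheta(\xi)|^\beta].
\end{equation}
Split the integral according to whether $|\bar g_j\vartheta z|\leq1$ or not. The second moment of the first part, and the probability that the second part contains a jump, are at most $\E[\int1\wedge(\bar g_j\vartheta z)^2\,\dd m]$. This satisfies the required bound because B1 implies $\int1\wedge(uz)^2\,\nu(\dd z)\lec|u|^\beta$. With $r=1+\frac\beta2$, the compensator of the second part is at most $C\int|\bar g_j\vartheta|^r\,\dd\xi$ in absolute value. Its second moment is at most a constant times $\pi_r^2\sup\E[|\vartheta|^{2r}]$. Since $\pi_r^2=\del^{2\varpi}\pi_\beta$ and $|\vartheta|^{2r}\lec|\vartheta|^\beta$, we obtain \eqref{jumpest}.

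Let $j$ belong to block $i$. Put $J_j=\int\bar g_j\theta\,\dd L$, and let $X_j$ be the contribution of $Y_0$, $b$, and $W$ to $Z_j$. By Lemma~\ref{kernel}, $Z_j-X_j-J_j$ is $O(\del^{10})$ in $L^2(\PP)$. We may discard this term because $F$ is Lipschitz. Write $\bar Z_j=\bar X_j+\bar J_j$ for the two terms in the definition of $\bar Z_j$.

Since $|\partial_t^QY_0|\lec t^{-Q}$, the contribution of $Y_0$ to $X_j$ is $O(\del^{-1/4}k_n^{-Q})=O(\del^{10})$. That of $b$ is $O(\pi_1)=O(\del^{3/4+\varpi})$. On the support of $\bar g_j$, we have $|\xi-a_{iQ}|_*\lec\sqrt{k_n\del}$. The Burkholder--Davis--Gundy inequality, B2, and Lemma~\ref{kernel} now give, for all $u\geq2$,
\[ \|X_j\|_{L^u(\PP)}+\|\bar X_j\|_{L^u(\PP)}\lec\del^\varpi,\qquad\|X_j-\bar X_j\|_{L^u(\PP)}\lec\del^\varpi(k_n\del)^{\eta_1/2}. \]
Use bold letters for the vectors that belong to block $i$, and let $J^*=1\wedge(|\mathbf J|+|\bar{\mathbf J}|)$. By \eqref{jumpest} and B2,
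\[ \E[(J^*)^2]\lec\pi_\beta,\qquad\E[1\wedge|\mathbf J-\bar{\mathbf J}|^2]\lec\pi_\beta(k_n\del)^{\eta_2\beta/2}. \]
From \eqref{Fbound}, we get
\[ |F(v(\mathbf X+\mathbf J))-F(v\bar\bZ_i)|\lec(|\mathbf X|+|\bar{\mathbf X}|)^{2Q-1}+(J^*)^2|\mathbf X-\bar{\mathbf X}|+J^*(1\wedge|\mathbf J-\bar{\mathbf J}|). \]
By H\"older's inequality, the expectation is at most a constant times
\[ \del^{\varpi(2Q-1)}+\pi_\beta^{1-1/u}\del^\varpi(k_n\del)^{\eta_1/2}+\pi_\beta(k_n\del)^{\eta_2\beta/4}. \]
For $u=3/\eps$, this is $O(\pi_\beta\del^{\rr-\eps})$. Finally, $F(v\bar\bZ_i)^2\lec|\bar{\mathbf X}|^{4Q}+(J^*)^2$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{mean}]
Write $\sigma_i=\sigma(a_{iQ})$ and $\theta_i=\theta(a_{iQ})$. Given $\cF_{t_{iQ}}$, the entries of $\bar\bZ_i$ are independent with the common characteristic function $\ee^\Psi$, where
\[ \Psi(u)=-\frac{u^2\sigma_i^2}{2}\int\bar g_1^2\,\dd\xi+\int\bigl(\ee^{\ii u\theta_iz\bar g_1}-1-\ii u\theta_iz\bar g_1\bigr)\,\dd m. \]
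For $|u|\leq2Q$, we have $|\Psi(u)|\lec\pi_2=\del^{2\varpi}$. The logarithmic series and \eqref{weights} give
\begin{align*}
\E[F(v\bar\bZ_i)\mid\cF_{t_{iQ}}]&=-\sum_jw_j\sum_{l=1}^Q\frac{(1-\ee^{\Psi(jv)})^l}{l}=\sum_jw_j\Psi(jv)+O(\del^{2\varpi Q})\\
&=\int f(v\theta_iz\bar g_1)\,\dd m+O(\del^{10}).
\end{align*}
Since $f(u)\lec|u|^{\beta'}$, condition B1 implies, uniformly in $u\in\R$,
\[ \int f(uz)\,\nu(\dd z)=c_f|u|^\beta+O(|u|^{\beta'}),\qquad c_f=(c_++c_-)\int_0^\infty f(z)z^{-1-\beta}\,\dd z\in(0,\infty). \]
The claim now follows from Lemma~\ref{kernel}, with $C_n=c_f\int|\bar g_1|^\beta\,\dd\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $N$ be the number of sensors. Let $\mathbf g(\xi)\in\R^{nN}$ have the entries $G(a-\xi)$, where $a$ runs through the observation points. These functions have their singularities at different points, so $\Sigma=\int_\D\mathbf g\mathbf g^\top\dd\xi$ is invertible. The entries of $\bh=\Sigma^{-1/2}\mathbf g$ are orthonormal in $L^2(\D)$. After multiplication by $\Sigma^{-1/2}$, the observation becomes
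\[ \mathbf Y=\mathbf U+\int z\,\bh(\xi)\,\tilde\mu(\dd\xi,\dd z), \]
where $\mathbf U$ is a standard normal vector that is independent of $\mu$.

\emph{Size of $\bh$.} By Lemma~\ref{cut}, $\bh(\xi)=\int_\D\bh(\xi')\phi_{\rho(y)}(\xi'-\xi)\,\dd\xi'$. Bessel's inequality gives $|\bh(\xi)|\lec\rho(y)^{-3/2}$. We use this bound on $\{\rho>\sqrt{\del}\}$. On the complement, we use H\"older's inequality and $\int|\bh|^2\,\dd\xi=nN$. For $r\in(\frac23,2)$, this yields
\begin{equation}\label{hr} \int_\D|\bh|^r\,\dd\xi\lec\del^{\frac12(1-\frac{3r}2)}+n^{\frac r2}\del^{\frac12(1-\frac r2)}\lec\del^{-(3r-2)/4}. \end{equation}
Choose $\eps>0$ such that $r=\beta+3\eps$ satisfies $r<2$ and $\frac{3r-2}8<c$.

\emph{Interpolation.} Let $\dot\nu=\nu_{\beta+\delta_n}-\nu_\beta$. For large $n$, we have $\dot\nu=w\,\nu_\beta$ with
\[ 0\leq w(z)=|z|^{-\delta_n}-1\leq(\delta_n/\eps)|z|^{-\eps}. \]
Let $\mathbf Y_u$ be the observation for the L\'evy measure $\nu^u=\nu_\beta+u\dot\nu$, where $u\in[0,1]$, and let $\Phi$ be measurable with $|\Phi|\leq1$. The function $\E[\Phi(\mathbf U+\cdot)]$ is smooth with bounded derivatives. In law, $\mathbf Y_u$ is the sum of $\mathbf Y_0$ and an independent symmetric L\'evy process at time $u$. So Dynkin's formula gives
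\[ \frac{\dd}{\dd u}\E[\Phi(\mathbf Y_u)]=\iint\E\Bigl[\frac{\Phi(\mathbf Y_u+z\bh)+\Phi(\mathbf Y_u-z\bh)}{2}-\Phi(\mathbf Y_u)\Bigr]\,\dd\xi\,\dot\nu(\dd z)=T_1+T_2, \]
where $T_1$ and $T_2$ are the integrals over $B=\{|z\bh|>1\}$ and its complement, respectively.

The set $B$ is symmetric in $z$, and it has finite intensity by \eqref{hr}. If $\tilde\mu_u$ is the compensated jump measure of $\mathbf Y_u$, the Mecke formula gives $T_1=\E[\Phi(\mathbf Y_u)\int_B(\dd\dot\nu/\dd\nu^u)\,\dd\tilde\mu_u]$. Since $\nu^u\geq\nu_\beta$,
\[ T_1^2\leq\iint_Bw(z)^2\,\dd\xi\,\nu_\beta(\dd z). \]
In $T_2$, we shift $\mathbf U$ instead. This gives $T_2=\E[\Phi(\mathbf Y_u)\Xi]$ with
\[ \Xi=\iint_{B^c}\bigl(\cosh(z\bh\cdot\mathbf U)\,\ee^{-z^2|\bh|^2/2}-1\bigr)\,\dd\xi\,\dot\nu(\dd z). \]
The integrands are centered, and their covariance at $(\xi,z)$ and $(\xi',z')$ is
\[ \cosh\bigl(zz'\bh(\xi)\cdot\bh(\xi')\bigr)-1\leq\bigl(zz'\bh(\xi)\cdot\bh(\xi')\bigr)^2. \]
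Let $v(\xi)=\int z^2\one_{|z\bh(\xi)|\leq1}\,\dot\nu(\dd z)$. By orthonormality, $\int(\bh(\xi)\cdot\bh(\xi'))^2\,\dd\xi'=|\bh(\xi)|^2$. Using $2v(\xi)v(\xi')\leq v(\xi)^2+v(\xi')^2$, and then the Cauchy--Schwarz inequality in $z$, we obtain
\[ T_2^2\leq\iint(\bh(\xi)\cdot\bh(\xi'))^2v(\xi)v(\xi')\,\dd\xi\,\dd\xi'\leq\int|\bh|^2v^2\,\dd\xi\lec\iint_{B^c}|z\bh|^2w(z)^2\,\dd\xi\,\nu_\beta(\dd z). \]

\emph{Conclusion.} As $1\wedge|z\bh|^2\leq|z\bh|^r$, the two bounds and \eqref{hr} combine to
\[ \|P^n_{\beta+\delta_n}-P^n_\beta\|_\TV^2\lec\int|\bh|^r\,\dd\xi\int|z|^rw(z)^2\,\nu_\beta(\dd z)\lec\delta_n^2\del^{-(3r-2)/4}\to0. \]
Finally, suppose that an estimator converged with an exponent $c'>\frac{3\beta-2}8$, uniformly near $\beta$. For $c\in(\frac{3\beta-2}8,c')$, it would distinguish $\beta$ from $\beta+\del^c$ with error probabilities tending to zero. This contradicts the last display.
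\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJ09a} Y. A\"it-Sahalia and J. Jacod. Testing for jumps in a discretely observed process. \emph{Ann. Statist.}, 37:184--222, 2009.

\bibitem{AJ09b} Y. A\"it-Sahalia and J. Jacod. Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.}, 37:2202--2244, 2009.

\bibitem{AJ12} Y. A\"it-Sahalia and J. Jacod. Identifying the successive Blumenthal--Getoor indices of a discretely observed process. \emph{Ann. Statist.}, 40:1430--1464, 2012.

\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem{BT} M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.}, 130:3005--3052, 2020.

\bibitem{Bull} A. D. Bull. Near-optimal estimation of jump activity in semimartingales. \emph{Ann. Statist.}, 44:58--86, 2016.

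\bibitem{Cheridito} P. Cheridito. Mixed fractional Brownian motion. \emph{Bernoulli}, 7:913--934, 2001.

\bibitem{Chong} C. Chong. High-frequency analysis of parabolic stochastic PDEs. \emph{Ann. Statist.}, 48:1143--1167, 2020. arXiv:1806.06959.

\bibitem{Chong2} C. Chong. High-frequency analysis of parabolic stochastic PDEs with multiplicative noise: Part I. arXiv:1908.04145, 2019.

\bibitem{CDH} C. Chong, R. C. Dalang, and T. Humeau. Path properties of the solution to the stochastic heat equation with L\'evy noise. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 7:123--168, 2019.

\bibitem{CH} I. Cialenco and Y. Huang. A note on parameter estimation for discretely sampled SPDEs. \emph{Stoch. Dyn.}, 20:2050016, 2020.

\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994, 2004.

\bibitem{Hairer} M. Hairer. Exponential mixing properties of stochastic PDEs through asymptotic coupling. \emph{Probab. Theory Related Fields}, 124:345--380, 2002.

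\bibitem{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.}, 15:2716--2776, 2021.

\bibitem{Ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6:47--69, 1997.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{Mies} F. Mies. Rate-optimal estimation of the Blumenthal--Getoor index of a L\'evy process. \emph{Electron. J. Stat.}, 14:4165--4206, 2020.

\bibitem{MP} F. Mies and M. Podolskij. Estimation of mixed fractional stable processes using high-frequency data. \emph{Ann. Statist.}, 51:1946--1964, 2023. arXiv:2208.07453.

\bibitem{Reiss} M. Rei\ss. Testing the characteristics of a L\'evy process. \emph{Stochastic Process. Appl.}, 123:2808--2828, 2013.

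\bibitem{Rosinski} J. Rosi\'nski. On path properties of certain infinitely divisible processes. \emph{Stochastic Process. Appl.}, 33:73--87, 1989.

\bibitem{SLB} E. Saint Loubert Bi\'e. \'Etude d'une EDPS conduite par un bruit poissonnien. \emph{Probab. Theory Related Fields}, 111:287--321, 1998.

\bibitem{Walsh81} J. B. Walsh. A stochastic model of neural response. \emph{Adv. in Appl. Probab.}, 13:231--281, 1981.

\bibitem{Walsh86} J. B. Walsh. An introduction to stochastic partial differential equations. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIV}, Lecture Notes in Math. 1180, pages 265--439. Springer, 1986.

\end{thebibliography}

\end{document}
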